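# Training Wide Neural Networks: Gradient Descent Pays per Firing Neuron, Adam Pays per Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to train all hidden layers of a network of width $m$ from a Gaussian initialization. The answer depends on the optimizer.

Suppose that about $k$ neurons of a layer fire on an input. We show that $q$ forward and backward passes of stochastic gradient descent (SGD), Gauss-Newton or Muon can be carried out, exactly in distribution, in time $(k+d)\cdot\mathrm{poly}(q,L,\log m)$. Here $d$ is the input dimension and $L$ is the depth. The bound includes the initialization and holds for every step size.

For Adam we give two quadratic lower bounds. In exact arithmetic, a step needs $\Omega(m^2)$ operations unconditionally, even after unlimited preprocessing. For approximate computation, we show that $m^{o(1)}$ training examples make Adam, on an ordinary randomly initialized ReLU network, decide the satisfiability of a CNF formula with $(2-o(1))\log_2m$ variables and unbounded clause width. Estimating one prediction of the trained network therefore takes $m^{2-o(1)}$ time, unless exhaustive search for such formulas can be beaten by an exponential factor.

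## 1 Introduction

Convergence theory for deep learning usually takes the width $m$ to be much larger than the data set. A hidden layer then has $m^2$ weights, and a direct implementation touches all of them in every iteration. Several papers reduce the cost of training for networks with one hidden layer [BPSW21, SYZ21, ALS+23]. Song, Zhang and Zhang [SZZ24] treat deep networks. They use a shifted ReLU, under which few neurons fire, and the low rank of the gradient, and obtain a subquadratic cost per iteration.

Their result leaves three gaps.

- It trains only the last layer, in the neural tangent kernel regime.
- Its initialization takes $O(m^2nL)$ time for $n$ examples and $L$ layers.
- It does not apply to Adam [KB15], the usual optimizer for the fine-tuning tasks that motivate it. Adam rescales each entry of the gradient separately, which destroys the low rank.

Faster initialization and training beyond the kernel regime are open problems in [SZZ24]. The third gap suggests a more basic question:

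> *Which optimizers need quadratic time to train a randomly initialized network?*

A lower bound here faces an unusual difficulty. The data set is tiny and the weights are random, so neither can store a large hard instance. The training process has to build the instance itself.

### 1.1 Our Results

Let $k$ be the expected number of neurons of a layer that fire on a fixed input at initialization. For ReLU, $k=m/2$. For the shifted ReLU of [SZZ24] with threshold parameter $b$, we have $k\le me^{-b^2/2}$. Let $q$ be the total number of forward passes, including those on test points. Section 2.2 defines *factored* optimizers, which include SGD with momentum, Gauss-Newton, Muon and Adafactor.

**Theorem 1.1 (Runtime).** *There is a randomized algorithm whose predictions have exactly the same joint distribution as those of a Gaussian-initialized network with all hidden layers trained. Its expected total time, including initialization, is*

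- $\widetilde O(L(K+d)q^2)$ *for SGD, where* $K=\min\{m,qk\}$;
- $(k+d)\cdot\mathrm{poly}(q,L,\log m)$ *for every factored optimizer;*
- $(k+d)^2\cdot\mathrm{poly}(q,L,\log m)$ *for Adam.*

Nothing is assumed about the data or the step size, so feature learning is covered. An exponentially wide network with polynomially many firing neurons can be trained in polynomial time. In the setting of [SZZ24], initialization drops from $O(m^2nL)$ to $\widetilde O(L(nk+d)n^2)$, and their convergence theorem still applies because the distribution is unchanged. For ReLU, the linear dependence on $k$ is optimal unless circuit satisfiability has an exponentially faster algorithm (Proposition D.1).

Our lower bounds concern a ReLU network with two hidden layers. They hold for all fixed Adam constants with $\beta_1^2<\beta_2<1$ and $\epsilon>0$, including the default values.

The first uses exact real arithmetic and last-layer training on fixed inputs, as in [SZZ24]. In that setting, maintaining the pre-activations gives an SGD step in $O(mn)$ time.

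**Theorem 1.2 (Exact Adam, informal version of Theorem B.2).** *Train the last hidden layer with Adam for $T$ steps, with step size $0<\eta\le1/(mT)$, on $O(\log m)$ orthonormal inputs with random labels in $[-1,1]$. With high probability, every step after the first needs $\Omega(m^2)$ square roots to produce one exact prediction. This holds even if all computation before the current label arrives is free.*

Theorem 1.2 does not exclude approximation. Nor does it exclude an algorithm that, as in Theorem 1.1, never fixes the initial weights. Our main theorem addresses both possibilities.

Call a multilinear polynomial $p$ in $N$ variables *admissible* if it has degree at most $N/\log^2N$ and integer coefficients of absolute value at most $2^{N/\log N}$. A *solution* is a point of $\{0,1\}^N$ at which $p<0$.

**Theorem 1.3 (Adam searches $m^{2-o(1)}$ candidates).** *Fix $\theta\in(1/2,1)$. Let $N$ be even, $m=N^22^{N/2}$ and $\eta=m^{-\theta}$. Given an admissible $p$, one can compute in $m^{o(1)}$ time a sequence of batches and a test point $x$, all with $O(\log m)$-bit entries, with the following property. With probability $1-o(1)$ over the initialization, the network trained by Adam with step size $\eta$ satisfies*

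- $f(x)=1\pm o(1)$ *if $p$ has no solution;*
- $f(x)\ge m^{\Omega(1)}$ *if $p$ has between $1$ and $2^{N/10}$ solutions.*

*The first layer may be trained or frozen.*

The reduction chooses only the data. It does not alter the architecture, the initialization or the optimizer, and the step size is constant in time. To turn it into a time bound, we use the following assumption.

**Hypothesis 1.4.** *For no $\delta>0$ can a randomized algorithm decide, in $O(2^{(1-\delta)N})$ time, the satisfiability of CNF formulas with $N$ variables and at most $2^{N^{1/3}}$ clauses of arbitrary width.*

The strong exponential time hypothesis, which concerns bounded clause width, has been refuted [Ope26] (see also [MBD+26]), and we do not use it. We know of no algorithm that contradicts Hypothesis 1.4. Theorems 1.1–1.3 do not depend on it.

**Corollary 1.5 (Separation).** *Assume Hypothesis 1.4, and let $\delta>0$.*

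1. *No algorithm with running time $m^{2-\delta}\cdot\mathrm{poly}(\text{data size})$ samples the prediction of an Adam-trained network, even up to a factor $m^{o(1)}$ and with failure probability $1/3$.*
2. *No factored optimizer satisfies the conclusion of Theorem 1.3 at width $m^{2-\delta}$, for any activation, any depth $m^{o(1)}$ and any data computable from $p$ in $m^{o(1)}$ time.*

Thus, under the hypothesis, SGD needs an almost quadratically wider network to compute what Adam computes.

### 1.2 Related Work

**Fast Training.** The algorithms of [BPSW21, SYZ21, ALS+23, SZZ24] generate every initial weight, so their total time is at least the number of parameters. Yang and Littwin [YL23] describe the infinite-width limit of Adam through entrywise functions of outer products. Our lower bounds concern the cost of this operation.

**Lazy Sampling.** Lu's Householder Dice [Lu21] simulates $q$ adaptive products with a Gaussian matrix in $O(mq^2)$ time. The case $k=\Theta(m)$ of Theorem 1.1 is a direct application of it. Our addition is an exact treatment of the neurons that never fire, which replaces $m$ by $K$. It uses Karp–Luby sampling [KL83] and a Bernoulli factory [KO94], and it resembles the exact simulation of max-stable processes [DEO16].

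**Lower Bounds.** Backurs, Indyk and Schmidt [BIS17] give conditional lower bounds for gradient computation, and Alman et al. [ALS+23] give one for detecting firing neurons. Both store the hard instance in chosen weights. Abbe and Sandon [AS20] make SGD emulate general learning algorithms by designing the network and its initialization. To our knowledge, no quadratic lower bound was known for training from a Gaussian initialization.

Theorem 1.2 follows the square-root counting method of Shamos and Yuval [SY76] and Pippenger [Pip81]. Theorem 1.3 splits the variables into two halves as in Williams [Wil05], and passes from Fourier series to ridge functions as in Barron [Bar93].

**Roadmap.** Section 2 fixes the setting. Section 3 outlines the proofs, and Section 4 discusses limitations. The full proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\sigma(t)=\max\{t,0\}$, with $\sigma'(0)=0$. The standard basis vectors are $e_l$, and $\|\cdot\|$ is the Euclidean or spectral norm. The notation $\widetilde O$ hides factors polylogarithmic in $mq$, and $\widehat O$ hides factors $m^{o(1)}$. A superscript $0$ marks a value at initialization.

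### 2.2 Problem Setup

**Architecture.** In Theorem 1.1, $h_0=x\in\mathbb R^d$, $h_\ell=\phi(W_\ell h_{\ell-1},\|h_{\ell-1}\|)\in\mathbb R^m$ coordinatewise, and $f(x)=a^\top h_L$. The entries of $W^0_\ell$ are independent $\mathcal N(0,s_\ell^2)$. The vector $a\in\{\pm1\}^m$ is uniform and is not trained.

A neuron *fires* if its pre-activation exceeds $bs_\ell\|h_{\ell-1}\|$. Otherwise $\phi$ and its derivatives vanish. We set $P_b=\Pr[\mathcal N(0,1)>b]$ and $k=mP_b$. The choice $b=-\infty$ means that all neurons always fire, and it permits any activation.

The lower bounds use the special case
$$h_j(x)=\sigma(\langle w_j,x\rangle),\qquad z_i(x)=\sum_{j=1}^mW_{ij}h_j(x),\qquad f(x)=\sum_{i=1}^ma_i\sigma(z_i(x)),$$
with $w_j^0\sim\mathcal N(0,I_d)$ and $W^0_{ij}\sim\mathcal N(0,2/m)$. We call $i$ a *row* and $j$ a *column*.

**Gradient.** The loss on a batch is $\frac12\sum_s(f(x_s)-y_s)^2$. Its derivative in $W_{ij}$ is
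$$\sum_s(f(x_s)-y_s)\,a_i\,\mathbf 1[z_i(x_s)>0]\,h_j(x_s).\tag{1}$$

**Optimizers.** For a parameter with gradient $g_t$ at step $t$, Adam sets
$$\mathsf m_t=\beta_1\mathsf m_{t-1}+(1-\beta_1)g_t,\qquad \mathsf v_t=\beta_2\mathsf v_{t-1}+(1-\beta_2)g_t^2,$$
starting from zero. It then subtracts from the parameter
$$\eta\cdot\frac{\mathsf m_t/(1-\beta_1^t)}{\sqrt{\mathsf v_t/(1-\beta_2^t)}+\epsilon}.$$

An optimizer is *factored* if it keeps each $W_\ell-W_\ell^0$ in the form $AB^\top$, where $A$ and $B$ have $\mathrm{poly}(q)$ columns and vanish on neurons that have never fired. The factors must be computable from the forward and backward vectors in $(K'+d)\cdot\mathrm{poly}(q,L)$ time, where $K'$ is the number of neurons that have fired.

SGD with momentum and Gauss-Newton take linear combinations of rank-one gradients. Muon [JJB+24] applies odd matrix polynomials to such combinations, which preserves their row and column spaces. Adafactor [SS18], with a prescribed step size, rescales rows and columns by quantities obtainable from the Gram matrices of the factors. All four are therefore factored.

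**Model of Computation.** Arithmetic, comparisons, square roots and evaluations of $\phi$ and its derivatives have unit cost. So do draws from the uniform distribution, from $\mathcal N(0,1)$, and from $\mathcal N(0,1)$ conditioned to exceed $b$. The number $P_b$ is given. Part 2 of Corollary 1.5 reads Hypothesis 1.4 in this model. Part 1 holds equally on a word RAM.

## 3 Technical Overview

### 3.1 Time Independent of the Width

A neuron that has never fired has never been updated. All that is known about its weight vector is that it avoids at most $q$ halfspaces. On a new input, we sample directly the few such neurons that now fire. Their firing probability is a ratio of Gaussian volumes of polytopes. We do not compute this ratio, but we flip a coin with exactly this bias. The neurons that have fired are handled by Gaussian conditioning.

### 3.2 Lower Bounds for Adam

**Counting Square Roots.** As a function of the current label, the next prediction contains $\Omega(m^2)$ independent square roots. Its algebraic degree is thus $2^{\Omega(m^2)}$, while one operation can at most double the degree.

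**One Candidate per Weight.** For Theorem 1.3, row $i$ represents a random half-assignment $\alpha_i$ and column $j$ represents a half-assignment $\omega_j$. One batch makes the gradient of $W_{ij}$ encode $p(\alpha_i,\omega_j)$. This matrix has rank $m^{o(1)}$. On large gradients Adam takes entrywise signs, so it tests all $m^2$ pairs at once.

**Programming Random Rows.** For this batch to work, the rows must fire according to the monomials of $\alpha_i$. We teach them to do so. Two nearly equal inputs with opposite labels implement the instruction "if you fire on this input, write a bit into a register". A single uncontrolled row could create a false solution, so we also prove that every row is either correctly programmed or silent.

**Detecting One Weight.** We first fit a probe input to high precision. We then run the test and follow it with a step that cancels it, except near solutions. A solution leaves a tiny residual on the probe, and one more Adam step amplifies that residual.

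## 4 Discussion and Future Directions

When the data and the number of steps have size $m^{o(1)}$, the exponent of $m$ for ReLU networks is $1$ for SGD and $2$ for Adam, under the stated satisfiability assumptions. Several questions remain.

**Natural Data.** Theorem 1.3 uses adversarially ordered batches and polynomially large labels. Theorem 1.2 uses benign data but requires exact answers. Neither rules out a fast approximation of Adam on typical data.

**Weaker Assumptions.** Does Corollary 1.5 follow from the hardness of general circuit satisfiability? Is the dependence $k^2$ necessary for Adam when $k\ll m$?

**Long Runs and Pre-Trained Weights.** Theorem 1.1 draws its own initialization, and its cost per step grows with $q$. It does not speed up a supplied pre-trained model.

## References

[ALS+23] J. Alman, J. Liang, Z. Song, R. Zhang, D. Zhuo. Bypass exponential time preprocessing: Fast neural network training via weight-data correlation preprocessing. NeurIPS 2023.

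[AS20] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS 2020.

[Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.

[BIS17] A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. NeurIPS 2017.

[BPSW21] J. van den Brand, B. Peng, Z. Song, O. Weinstein. Training (overparametrized) neural networks in near-linear time. ITCS 2021.

[DEO16] C. Dombry, S. Engelke, M. Oesting. Exact simulation of max-stable processes. Biometrika, 2016.

[JJB+24] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.

[KB15] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR 2015.

[KL83] R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS 1983.

[KO94] M. Keane, G. O'Brien. A Bernoulli factory. ACM Trans. Model. Comput. Simul., 1994.

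[Lu21] Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.

[MBD+26] MIT Hardness Group, J. Brunner, E. Demaine, et al. ETH is dead, long live SH. arXiv:2611.02650.

[NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.

[Ope26] OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

[Pip81] N. Pippenger. Computational complexity of algebraic functions. J. Comput. Syst. Sci., 1981.

[SS18] N. Shazeer, M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. ICML 2018.

[SY76] M. Shamos, G. Yuval. Lower bounds from complex function theory. FOCS 1976.

[SYZ21] Z. Song, S. Yang, R. Zhang. Does preprocessing help training over-parameterized neural networks? NeurIPS 2021.

[SZZ24] Z. Song, L. Zhang, R. Zhang. Training multi-layer over-parametrized neural network in subquadratic time. ITCS 2024. Corrected version: arXiv:2112.07628.

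[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.

[YL23] G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814.

# Appendix

**Roadmap.** Sections A, B and C prove Theorems 1.1, 1.2 and 1.3. Section D proves Corollary 1.5 and the lower bound for SGD.

## A Complete Algorithm and its Runtime Analysis

Let $G\in\mathbb R^{m\times m'}$ have independent standard Gaussian entries. Our data structure keeps a growing set $R$ of rows, and its caller keeps a growing set $C$ of columns. There are two procedures.

- **Forward**$(h)$ takes $h\ne0$ supported on $C$. It enlarges $R$ to contain every $r$ with $(Gh)_r>b\|h\|$, and returns $(Gh)_R$.
- **Backward**$(u)$ takes $u$ supported on $R$ and returns $(G^\top u)_C$.

**Lemma A.1.** *Up to $q$ adaptive calls of each procedure can be answered with exactly the joint law they would have if $G$ were drawn in advance. We have $\mathbb E|R|=O(K)$ and $\mathbb E|R|^2=O(K^2+K)$. The expected total time is $\widetilde O((K+\mathbb E|C|+1)q^2)$.*

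*Proof.* If $qP_b>1/4$, then $m\le4K$ and we start with $R=[m]$. Otherwise we start with $R=\emptyset$.

Let $\gamma$ be the standard Gaussian measure. The $s$-th forward query $h$ defines the halfspace $H_s=\{w:\langle w,h\rangle>b\|h\|\}$, of measure $P_b$. Let $\mathcal P$ be the complement of the union of the halfspaces so far.

We store orthonormal bases $Q$ and $U$ for the spans of the forward and backward queries, and two further matrices $X$ and $Y$. The invariant is that, given everything sampled so far, $G$ consists of three independent parts.

1. The rows outside $R$ are independent, with law $\gamma$ conditioned on $\mathcal P$.
2. $G_{R,C}=YQ^\top+UX^\top+(I-UU^\top)Z(I-QQ^\top)$ for a standard Gaussian matrix $Z$.
3. The other entries of the rows in $R$ are independent standard Gaussians.

Each step below samples a function of $G$ from its conditional law.

*New columns.* When a column joins $C$, append a zero row to $Q$ and a standard Gaussian row to $X$. This samples the projection of the column onto the span of $U$.

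*Backward calls.* If $u$ is outside the span of $U$, let $u'$ be its normalized orthogonal component. Append $u'$ to $U$, and append $(I-QQ^\top)g$ to $X$ for a fresh standard Gaussian vector $g$. Here $g$ stands for $Z^\top u'$, which is independent of $(I-u'u'^\top)Z$, so the invariant is preserved. The term containing $Z$ now vanishes against $u$, and we can return the answer.

*Forward calls.* At the $t$-th call, first extend $Q$ and $Y$ in the symmetric way. This determines $(Gh)_R$ for the old set $R$. Let $\mathcal P$ refer to $H_1,\dots,H_{t-1}$. Each row outside $R$ must now join independently with probability $\gamma(\mathcal P\cap H_t)/\gamma(\mathcal P)$.

> **Algorithm 1: Sampling the rows that fire for the first time**
>
> 1. Mark each index in $[m]$ independently with probability $2P_b$. Run steps 2–4 for each marked $r\notin R$.
> 2. Draw $w$ from $\gamma$ conditioned on $H_t$. If $w\notin\mathcal P$, discard $r$.
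> 3. With probability $1/2$, accept $(r,w)$ and stop.
> 4. Flip a coin with heads probability $2(1-\gamma(\mathcal P))$. On heads return to step 3. On tails discard $r$.

To flip the coin, output tails with probability $1-2(t-1)P_b$. Otherwise pick $s<t$ uniformly, draw $w'$ from $\gamma$ conditioned on $H_s$, and output heads exactly when $w'\notin H_1\cup\dots\cup H_{s-1}$. The heads probability is
$$2\sum_{s<t}\gamma\big(H_s\setminus(H_1\cup\dots\cup H_{s-1})\big)=2(1-\gamma(\mathcal P)).$$

The probability $x$ that steps 3–4 accept satisfies $x=\frac12+(1-\gamma(\mathcal P))x$, so $x=1/(2\gamma(\mathcal P))$. A row is therefore accepted with probability
$$2P_b\cdot\frac{\gamma(\mathcal P\cap H_t)}{P_b}\cdot\frac1{2\gamma(\mathcal P)}=\frac{\gamma(\mathcal P\cap H_t)}{\gamma(\mathcal P)},$$
and its vector $w$ has law $\gamma$ conditioned on $\mathcal P\cap H_t$.

All membership tests depend only on coordinates in the basis $Q$, so we sample only those. For an accepted row, append $Q^\top w$ as a row of $Y$ and append a zero row to $U$. The orthogonal part of $w$ is still standard Gaussian, which restores the invariant.

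*Time.* The marked indices are generated through their geometric gaps, each found by binary search in $\widetilde O(1)$ time. A marked index costs $O(q^2)$ in expectation. The total number of marks is dominated by $\mathrm{Bin}(qm,2P_b)$, which has mean $2qk$ and also bounds $|R|$. The remaining linear algebra costs $O((|R|+|C|)q)$ per call. ∎

**Proof of Theorem 1.1.** Use Lemma A.1 for each $W^0_\ell/s_\ell$, with $C_1=[d]$ and $C_\ell=R_{\ell-1}$. Sample $a_r$ when $r$ joins $R_L$.

By induction, a neuron outside $R_\ell$ has never fired, so its weights have not changed. Hence every neuron that fires on the current input lies in $R_\ell$ after the call to Forward. Adding the product with $W_\ell-W_\ell^0$ gives the pre-activations on $R_\ell$. A backward vector is supported on firing neurons, and its image is needed only on firing neurons of the previous layer. Backward supplies these coordinates.

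For SGD, $W_\ell-W^0_\ell$ is a sum of at most $q$ outer products on $R_\ell\times C_\ell$, so a product with it costs $O((|R_\ell|+|C_\ell|)q)$. The bound for factored optimizers follows from their definition. Adam never changes an entry whose gradient has always been zero, so we store its state explicitly on $R_\ell\times C_\ell$ and use the bound on $\mathbb E|R_\ell|^2$. ∎

## B Lower Bound for Exact Adam

We use the following fact here and in Section C.

**Fact B.1.** *Fix $O(\log m)$ basis vectors $e_t$. With probability $1-o(1)$ over the first layer, the vectors $(z_i^0(e_t))_t$, $i\in[m]$, are conditionally independent with law $\mathcal N(0,\Sigma)$, where*
$$\big\|\Sigma-(1-\tfrac1\pi)I-\tfrac1\pi\mathbf 1\mathbf 1^\top\big\|\le m^{-1/3}.$$

*Proof.* The entry $\Sigma_{tt'}=\frac2m\sum_j\sigma(w^0_{jt})\sigma(w^0_{jt'})$ has mean $1$ if $t=t'$ and $1/\pi$ otherwise. Apply Bernstein's inequality to each entry. ∎

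An *algebraic computation tree* is a finite program that uses real constants, $+,-,\times,\div$, square roots and comparisons.

**Theorem B.2 (Formal version of Theorem 1.2).** *Let $n=\lceil C\log m\rceil$ for a large constant $C$, and let $0<\eta\le1/(mT)$. Train only $W$. Step 1 uses the batch $e_1,\dots,e_n$, and each of the steps $2,\dots,T$ uses the single input $e_{n+1}$. All labels are independent and uniform in $[-1,1]$.*

*With probability $1-o(1)$, the following holds for every $2\le t\le T$. Suppose that an algebraic computation tree maps the label of step $t$ to the value of $f(e_{n+1})$ after step $t$. Then it takes $\Omega(m^2)$ square roots on almost every label. The tree may depend arbitrarily on the initialization and the earlier labels.*

*Proof.* Write $h_j=h_j(e_{n+1})$. We consider only the columns with $h_j>0$, of which there are $\Omega(m)$. Define linear forms on $\mathbb R^n$ by
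$$L_{ij}(\mathbf r)=\frac1{h_j}\sum_{s\le n}\mathbf r_s\,\mathbf 1[z^0_i(e_s)>0]\,\sigma(w^0_{js}).$$

**Step 1: many rows always fire.** Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|\mathsf m_t|=O(\sqrt{\mathsf v_t})$. Each step thus moves a weight by $O(\eta)$, and $z_i(e_{n+1})$ moves by less than a constant $C_0$ in total. A row with $z_i^0(e_{n+1})\ge C_0$ always fires on $e_{n+1}$. This event has probability at least a constant $c_0>0$.

By Fact B.1, we can write $(z_i^0(e_s))_{s\le n+1}=u_i+g_i/2$, where $u_i$ and $g_i$ are independent Gaussian vectors and $g_i$ is standard. Call row $i$ *good* if $z_i^0(e_{n+1})\ge C_0$ and $\|u_i\|^2\le4n/c_0$. By Markov's inequality a row is good with probability at least $c_0/2$. So there are $\Omega(m)$ good rows with high probability.

**Step 2: their forms are distinct.** We claim that, for good $i$, the form $L_{ij}$ is nonzero and differs from $\pm L_{i'j'}$ for every other pair $(i',j')$.

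With high probability, every set $S_j=\{s\le n:w^0_{js}>0\}$ has at least $n/3$ elements. If $\|u_i\|^2\le4n/c_0$, then $u_{is}^2\le24/c_0$ for at least $n/6$ indices $s\in S_j$. Over the choice of $g_i$, the firing pattern of row $i$ on $S_j$ therefore equals a prescribed pattern with probability $e^{-\Omega(n)}\le m^{-4}$. By a union bound, it differs from the zero pattern and from the pattern of every other row. This settles the case $j'=j$.

For $j'\ne j$, fix the two firing patterns. An equality $L_{ij}=\pm L_{i'j'}\ne0$ then determines $h_j/h_{j'}$ from the first $n$ coordinates of $w^0_j$ and $w^0_{j'}$. This has probability zero, and there are finitely many patterns.

**Step 3: the radicands are distinct.** Let $\mathbf r$ be the residual vector of step 1, and let $r_s$ be the residual of step $s\ge2$. Write $r=r_t$, which is a constant minus the current label. If row $i$ fires at step $t$, then by (1) the second moment of entry $(i,j)$ is $(1-\beta_2)h_j^2(r^2+c_{ij})$, where
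$$c_{ij}=\beta_2^{t-1}L_{ij}(\mathbf r)^2+\sum_{1<s<t}\beta_2^{t-s}r_s^2\,\mathbf 1[i\text{ fires at step }s].$$

The earlier residuals have a joint density, and there are finitely many firing histories. By Step 2, almost surely each $c_{ij}$ with $i$ good is positive and differs from every other $c_{i'j'}$.

**Step 4: the degree.** Consider a path of the tree that is followed on a set of positive measure. This set is semialgebraic. It therefore contains an interval on which $r\neq0$, all computed values are analytic, and the set of rows that fire after step $t$ is constant. Rationalizing the denominators of the Adam update gives, on this interval,
$$f(e_{n+1})=F_0(r)+\sum_{c\in\mathcal C}F_c(r)\sqrt{r^2+c}.$$
Here $\mathcal C$ is a set of positive numbers, $F_0$ is rational, and the $F_c$ are nonzero rational functions. Each pair $(i,j)$ with $i$ good contributes a nonzero coefficient, and by Step 3 no other pair can cancel it. Hence $|\mathcal C|=\Omega(m^2)$.

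The polynomials $r^2+c$ are distinct irreducibles over $\mathbb R$. So their square roots generate an extension of $\mathbb R(r)$ whose automorphisms change the signs independently. The square roots are linearly independent over $\mathbb R(r)$, so $f(e_{n+1})$ has $2^{|\mathcal C|}$ distinct conjugates. A path with $s$ square roots computes a function of degree at most $2^s$ over $\mathbb R(r)$. Thus $s\ge|\mathcal C|$. ∎

## C Programming Adam with Data

This section proves Theorem 1.3. Let $n=N/2$ and $\zeta=\frac1{10}\min\{1-\theta,\theta-\frac12\}$. Set
$$\rho=m^{-\zeta},\qquad \tau=m^{-2\zeta},\qquad \mu=m^{-10},\qquad y^*=m^{1+\zeta},$$
each rounded down to a power of two. We also use
$$\kappa=\frac{1-\beta_1}{\sqrt{1-\beta_2}\,(1-\beta_1/\sqrt{\beta_2})},\qquad U=\kappa\eta m\ge\kappa m^{10\zeta},\qquad \nu=\eta\sqrt m\le m^{-10\zeta}.$$
The intended changes of a pre-activation have scale $U$, and the errors have scale $\nu$.

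An error is *negligible* if it is at most $m^{-C}$, where the constant $C$ can be made as large as we wish through the parameters $R$ and $Y$ below.

### C.1 Rounds and Pulses

An *idle step* uses the example $(0,0)$ and has zero gradient. Training begins with $R$ idle steps. It then proceeds in *rounds*, each consisting of one batch followed by $R-1$ idle steps. Define
$$\Psi(g)=\sum_{s\ge0}\frac{(1-\beta_1)\beta_1^s\,g}{\sqrt{(1-\beta_2)\beta_2^s}\,|g|+\epsilon}.$$

**Lemma C.1.** *Suppose that all gradients are bounded by a fixed polynomial in $m$, and that $R$ is a large enough multiple of $\log m$. Then a round with gradient $g$ changes a parameter by $-\eta\Psi(g)$, up to a negligible error. Moreover, $\Psi(g)$ has the sign of $g$, and for a constant $c>0$,*
$$\frac{|g|}{|g|+\epsilon}\le|\Psi(g)|\le\min\Big\{\kappa,\frac{|g|}\epsilon\Big\},\qquad \kappa-|\Psi(g)|=O(|g|^{-c}).$$

*Proof.* With zero initial moments, no bias correction and infinitely many idle steps, the change is exactly $-\eta\Psi(g)$. The moments inherited from earlier rounds, the effect of bias correction and the omitted tail are all $\mathrm{poly}(m)e^{-\Omega(R)}$. Since $\epsilon>0$ and $|\sqrt v-\sqrt{v'}|\le\sqrt{|v-v'|}$, they alter the change negligibly.

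The first pair of bounds follows term by term. For the last bound, let $b_s=\sqrt{(1-\beta_2)\beta_2^s}$. The $s$-th term of $\kappa-|\Psi(g)|$ is
$$\frac{(1-\beta_1)\beta_1^s}{b_s}\cdot\frac\epsilon{b_s|g|+\epsilon}\le\frac{\beta_1^s}{b_s}\Big(\frac\epsilon{b_s|g|}\Big)^c.$$
This is summable if $c\in(0,1)$ is small enough that $\beta_1<\beta_2^{(1+c)/2}$. ∎

We use $m^{o(1)}$ rounds. On the event (E1) of Lemma C.4 below, induction shows that the gradients remain polynomially bounded, and that between rounds every parameter is within $\widehat O(\eta)$ of its initial value. In particular $W_{ij}=\widehat O(m^{-1/2})$. For $\|x\|_1=\widehat O(1)$, it follows that $f(x)=\widehat O(m^{3/2})$ and
$$z_i(x)=z_i^0(x)+\sum_j(W_{ij}-W^0_{ij})\,h_j^0(x)+\widehat O(\nu).\tag{2}$$
The last term accounts for the training of the first layer.

A *pulse* with inputs $x_s$ and coefficients $c_s$ is a round with labels $y_s=-Yc_s$, where $Y$ is a large power of $m$. It has $\widehat O(1)$ inputs, each with $\|x_s\|_1=\widehat O(1)$. Let
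$$G_{ij}=\sum_sc_s\,\mathbf 1[z_i(x_s)>0]\,h_j(x_s).$$

**Lemma C.2.** *Up to negligible errors, a pulse changes $W_{ij}$*

- *by $-\kappa\eta\,a_i\,\mathrm{sign}(G_{ij})$ if $|G_{ij}|\ge m^{-20}$;*
- *by zero if all products $\mathbf 1[z_i(x_s)>0]\,h_j(x_s)$ vanish;*
- *by at most $\kappa\eta$ in absolute value in every case.*

*Proof.* By (1), the gradient is $Ya_iG_{ij}+\widehat O(m^{3/2})$, and it is zero in the second case. Apply Lemma C.1. ∎

### C.2 Evaluating the Polynomial on the Columns

Split the variables into $\alpha,\omega\in\{0,1\}^n$, and write $p(\alpha,\omega)=\sum_J\alpha^Jp_J(\omega)$ with $\alpha^J=\prod_{c\in J}\alpha_c$. Let
$$\chi(t)=\Pr\Big[\mathrm{Bin}\Big(N^4+1,\frac{1+\sin t}2\Big)>\frac{N^4}2\Big].$$
This is a trigonometric polynomial of degree at most $N^4+1$. It takes values in $[0,1]$ and satisfies $\chi(-t)=1-\chi(t)$. A vector $w=(w_0,\dots,w_n)$ with $w_0\ne0$ represents the point $\omega(w)\in[0,1]^n$ with coordinates $\chi(w_l/w_0)$.

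**Lemma C.3.** *In $m^{o(1)}$ time one can compute a set $\mathcal V_0\subset\mathbb R^{n+1}$ and coefficients $c_{J,v}=\widehat O(1)$ such that*
$$\Big|\sum_{J}\sum_{v\in\mathcal V_0}\alpha^Jc_{J,v}\,\sigma(\langle w,v\rangle)-|w_0|\,p(\alpha,\omega(w))\Big|\le\frac1{100}$$
*for all $\alpha\in\{0,1\}^n$ and all $w$ with $\|w\|_\infty\le\log m$ and $w_0\ne0$. The vectors $v$ satisfy $1\le\|v\|=\widehat O(1)$ and have a common denominator $\widehat O(1)$. In each of them, the first nonzero entry among $v_1,\dots,v_n$ is positive.*

*Proof.* Each $p_J(\omega(w))$ is a trigonometric polynomial in the ratios $w_l/w_0$. Its frequency vectors $\mathbf k$ have at most $N/\log^2N$ nonzero entries, each of size at most $N^4+1$. So the number of pairs $(J,\mathbf k)$ and the size of all coefficients are $2^{O(N/\log N)}=m^{o(1)}$.

Group $\mathbf k$ with $-\mathbf k$, keeping the one whose first nonzero entry is positive. Attach the constant term to $\mathbf k=e_1$. This gives
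$$p_J(\omega(w))=\sum_{\mathbf k}g_{J,\mathbf k}(\langle\mathbf k,w\rangle/w_0),$$
where each $g_{J,\mathbf k}$ is a constant plus a sinusoid. Choose a power of two $H=\widehat O(1)$ that exceeds all $\|\mathbf k\|_1\log m$, and also exceeds $1000\log m\sum_{J,\mathbf k}(\|g_{J,\mathbf k}\|_\infty+\|g'_{J,\mathbf k}\|_\infty)$.

For each $g$, let $\tilde g$ be piecewise linear, equal to $g$ at the multiples of $1/H$ in $[-H^2,H^2]$, and zero at all other multiples of $1/H$. Write $\tilde g(y)=\sum_tc_t\sigma(y-t)$. Since $\tilde g$ has compact support, $\sum_tc_t(y-t)$ vanishes identically, so also $\tilde g(y)=\sum_tc_t\sigma(t-y)$. For either sign of $w_0$, we obtain
$$\sum_tc_t\,\sigma(\langle w,\mathbf k-te_0\rangle)=|w_0|\,\tilde g(\langle\mathbf k,w\rangle/w_0).$$
Let $\mathcal V_0$ consist of the vectors $\mathbf k-te_0$.

If $|w_0|\ge1/H$, all arguments lie in $[-H^2,H^2]$, and the total interpolation error is at most $1/1000$. If $|w_0|<1/H$, both terms in the statement are at most $1/1000$ in absolute value. Rounding the coefficients to $O(\log m)$ bits adds $o(1)$. ∎

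### C.3 The Inputs

Let $B=\lceil\log^2m\rceil$. Besides the coordinates $0,\dots,n$, the input space has a set $\mathcal B$ of $B$ *baseline* coordinates and a *probe* coordinate $*$. Put
$$\mathcal V=\mathcal V_0\cup\{e_l:l\in\mathcal B\}\cup\{e_*\},\qquad \bar h_j=\frac1B\sum_{l\in\mathcal B}h^0_j(e_l).$$

**Controls.** Each control $c$ has two new coordinates of its own, a *trigger* $t_c$ and a *register* $u_c$. The controls $c=0,\dots,n$ have input $\xi_c=e_{t_c}$. Each $v\in\mathcal V$ has $B$ further controls, with inputs $\xi_c=v+\rho e_{t_c}$. Let $M=\widehat O(1)$ be the number of controls.

For a standard Gaussian $w$, let $\gamma_c(v)=\Pr[\langle w,\xi_c\rangle>0,\ \langle w,v\rangle>0]$. For all $v\in\mathcal V$,
$$\gamma_c(v)=\tfrac14\ \text{ for }0\le c\le n,\qquad \gamma_c(v)\ge m^{-o(1)}\ \text{ for all }c.\tag{3}$$
The first claim holds by independence. For the second, no two vectors $v,v'\in\mathcal V$ point in opposite directions. The vectors $Hv$ and $Hv'$ are integral, so their angle $\vartheta$ is zero or has $\sin\vartheta\ge1/(\|Hv\|\|Hv'\|)$. Both inner products with $w$ are thus positive with probability $(\pi-\vartheta)/(2\pi)\ge m^{-o(1)}$. Requiring also $w_{t_c}>0$ costs a factor $2$.

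**Gates.** A gate is one of the following vectors, where $J$ ranges over the monomials in Section C.2:
$$0,\qquad r^-=-\sum_ce_{u_c},\qquad r^+=\sum_ce_{u_c}-8Me_{u_0},\qquad r^J=\sum_{c\in J}e_{u_c}-\big(|J|-\tfrac12\big)e_{u_0}.$$
We write $r_c$ for the entry of a gate $r$ at $u_c$. A *gated input* is a vector $v+\tau r$ with $v\in\mathcal V$ and $r$ a gate.

Define
$$\psi_c(w)=\mathbf 1[\langle w,\xi_c\rangle>0]\,\mathrm{sign}(w_{u_c}),\qquad E_c(x)=\mathbb E[\psi_c(w)\sigma(\langle w,x\rangle)].$$
By symmetry, $E_c(x)=0$ if $x_{u_c}=0$. We will use the elementary bound
$$|\sigma(A+t)-\sigma(A)-t\mathbf 1[A>0]|\le|t|\,\mathbf 1[|A|\le|t|].\tag{4}$$
Applied with $A=\langle w,v\rangle$ and $t=\tau\langle w,r\rangle$, it gives
$$E_c(v+\tau r)=\sqrt{2/\pi}\;\tau\,r_c\,\gamma_c(v)+\widehat O(\tau^2).\tag{5}$$

### C.4 Bounds on Initialization

Let $\Phi_j(\alpha)=|w^0_{j0}|\,p(\alpha,\omega(w_j^0))$. Call column $j$ *dangerous* if $\Phi_j(\alpha)<-1/10$ for some $\alpha$. Call row $i$ an *anchor* if $a_i=1$, $z^0_i(\xi_0)\ge1/N$ and $z^0_i(e_*)\ge1$.

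**Lemma C.4.** *Suppose that $p$ has at most $2^{N/10}$ solutions. With probability $1-o(1)$, the following hold for all rows $i$, columns $j$, controls $c$, gates $r$ and $v\in\mathcal V$.*

- **(E1)** $\|w_j^0\|_\infty\le\log m$, $|W^0_{ij}|\le m^{-1/2}\log m$, $\|W^0\|\le4$ *and* $\bar h_j\in[\frac13,\frac12]$. *Also* $z_i^0(v)=\widehat O(1)$ *and* $z_i^0(v+\tau r)-z_i^0(v)=\widehat O(\tau)$.

- **(E2)** *For every gated input or control input $x$,*
$$\frac1m\sum_j\psi_c(w_j^0)h_j^0(x)=E_c(x)+\widehat O(m^{-1/2}),\qquad \frac1m\sum_jh_j^0(x)\in[0.39,0.41]\cdot\|x\|.$$
*Also $\frac1m\sum_jh_j^0(e_*)^2=\frac12+o(1)$. Only $O(\sqrt m)$ columns have $\min\{|\langle w^0_j,\xi_c\rangle|,|w^0_{ju_c}|\}\le m^{-1/2}$. There are $\Omega(m)$ columns with $|W^0_{ij}|\ge2m^{-1/2}$ and $\langle w_j^0,v\rangle\ge1$.*

- **(E3)** *Some control $c$ of $v$ has* $z_i^0(\xi_c)\ge z_i^0(v)+\rho/4$.

- **(E4)** *There are $\Omega(m)$ anchors and at most $\sqrt m$ dangerous columns. If $p$ has no solution, no column is dangerous.*

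- **(E5)** *If $p$ has a solution, fix one, $(\alpha,\omega)$. Some anchor $i^*$ has $(2\alpha_c-1)z^0_{i^*}(\xi_c)\ge1/N$ for $c=1,\dots,n$. Some column $j^*$ has $h^0_{j^*}(e_*)\ge1$ and $\Phi_{j^*}(\alpha)\le-1+o(1)$.*

*Proof.* The events (E1) and (E2) follow from Gaussian tail bounds, the standard bound on the norm of a Gaussian matrix, Bernstein's inequality and a union bound. For the statements about $z_i^0$, condition on the first layer.

For (E3), use (4) to write
$$z_i^0(\xi_c)-z_i^0(v)=\rho\sum_jW^0_{ij}\,w^0_{jt_c}\mathbf 1[\langle w^0_j,v\rangle>0]+\sum_jW^0_{ij}\,\mathrm{err}_j.$$
Each $\mathrm{err}_j$ is $\widehat O(\rho)$, and only an $\widehat O(\rho)$ fraction of them are nonzero. Given the first layer, the second sum is therefore Gaussian with standard deviation $\widehat O(\rho^{3/2})$.

Now condition instead on $W^0$ and the non-trigger coordinates. The first sums, for the $B$ controls of $v$, are independent centered Gaussians of variance $(1+o(1))\rho^2$. Each exceeds $\rho/2$ with probability at least $1/4$. All of them fail with probability at most $(3/4)^B=m^{-\omega(1)}$.

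For (E4), Fact B.1 shows that each row is an anchor with constant probability. By multilinearity, $p(\alpha,\omega(w))$ is the mean of $p(\alpha,\omega')$, where $\omega'$ has independent bits with means $\omega(w)$. On (E1), a dangerous column must therefore give probability at least $m^{-o(1)}$ to the second halves of solutions. For Gaussian $w$, the string $\omega'$ is uniform, because $\chi(-t)=1-\chi(t)$. The expected number of such columns is thus at most $m^{1+o(1)}2^{N/10-N/2}=m^{1/5+o(1)}$. Apply Markov's inequality.

For (E5), apply Fact B.1 to $\xi_0,\dots,\xi_n,e_*$, and let $s^2=(1-\frac1\pi)(1-\frac1N)$. Then $\Sigma\succeq s^2I$ and $\det\Sigma=O(N)\det(s^2I)$. So the density of $\mathcal N(0,\Sigma)$ is at least $\Omega(N^{-1/2})$ times that of $\mathcal N(0,s^2I)$. A row qualifies with probability
$$\Omega(N^{-1/2})\big(\tfrac12-O(\tfrac1N)\big)^n=\Omega(N^{3/2}/m).$$

For the column, require $w_0\in[1,2]$, $w_*\ge1$ and $(2\omega_l-1)\sin(w_l/w_0)\ge1/N$ for all $l$. This has probability $\Omega(2^{-n})=\Omega(N^2/m)$. Hoeffding's inequality then gives $\|\omega(w)-\omega\|_\infty\le e^{-N^2/2}$. Since $p(\alpha,\omega)\le-1$, the column qualifies. Independence across rows, and across columns, completes the proof. ∎

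We assume these events from now on.

### C.5 Programming the Rows

**Stage 1: writing the registers.** For each control $c$ in turn, run a pulse with inputs $\xi_c$ and $\xi_c+\mu e_{u_c}$ and coefficients $+1$ and $-1$. Let $\alpha_{ic}\in\{0,1\}$ record whether row $i$ fires on $\xi_c$ at that time.

**Lemma C.5.** *Except with probability $o(1)$, after every round of Stage 1 and for every gated input or control input $x$,*
$$z_i(x)=z_i^0(x)+Ua_i\sum_{c\text{ processed}}\alpha_{ic}E_c(x)+\widehat O(\nu).\tag{6}$$

*Proof.* We first show that $|z_i(\xi_c)|>m^{-9}$ when control $c$ is processed. Write $\xi_c=v+\rho'e_{t_c}$, with $v\in\mathcal V\cup\{0\}$ and $\rho'\ge\rho$.

No earlier input uses the coordinate $t_c$. So the weights $g_j=w_{jt_c}$ are still standard Gaussians, independent of all other current parameters. Condition on those other parameters, and let
$$I=\{j:|W_{ij}|\ge m^{-1/2},\ \langle w_j,v\rangle\ge0\}.$$
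Suppose that $|I|\ge\sqrt m$. Except with probability $2^{-\sqrt m}$, some $j\in I$ has $g_j>0$. Condition on all the signs, take the first such $j$, and condition on all other magnitudes. Then $z_i(\xi_c)$ is affine in $|g_j|$, with slope at least $\rho m^{-1/2}$ in absolute value, and $|g_j|$ has density at most $1$. Hence
$$\Pr\big[|I|\ge\sqrt m,\ |z_i(\xi_c)|\le m^{-9}\big]\le2m^{-8.5}/\rho+2^{-\sqrt m}.$$
This bound does not condition on (E1)–(E5). On (E1) and (E2) we have $|I|=\Omega(m)$, so a union bound over $i$ and $c$ proves the claim.

The pre-activations on the two inputs of the pulse differ by $\widehat O(\mu\sqrt m)<m^{-9}$. Each row therefore fires on both inputs or on neither.

Consider a column outside the $O(\sqrt m)$ exceptions in (E2). Since $\widehat O(\eta)=o(m^{-1/2})$, its current pre-activations on both inputs have the sign of $\langle w_j^0,\xi_c\rangle$. The coordinate $u_c$ has not been used before. So
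$$G_{ij}=-\alpha_{ic}\,\mu\,w^0_{ju_c}\,\mathbf 1[\langle w^0_j,\xi_c\rangle>0].$$
By Lemma C.2, the weight changes by $\kappa\eta a_i\alpha_{ic}\psi_c(w_j^0)$, up to a negligible error. The exceptional columns contribute $\widehat O(\eta\sqrt m)=\widehat O(\nu)$ to $z_i(x)$. Now (2) and (E2) give (6). ∎

Control inputs have no register coordinates. So (6) gives
$$z_i(\xi_c)=z_i^0(\xi_c)+\widehat O(\nu)\tag{7}$$
when $c$ is processed. In particular, every anchor has $\alpha_{i0}=1$, and $\alpha_{i^*c}=\alpha_c$ for $c=1,\dots,n$.

Call row $i$ *asleep* if all $\alpha_{ic}$ are zero, and *awake* otherwise. If row $i$ is asleep, then (7) and (E3) give $z_i^0(v)\le-\rho/4+\widehat O(\nu)$ for every $v\in\mathcal V$. By (E1) and (6),
$$z_i(v+\tau r)\le-\rho/4+\widehat O(\tau+\nu)<0.$$
All later batches consist of positive multiples of gated inputs. By induction, a sleeping row never fires on them and moves only negligibly.

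For an awake row, (5) and (6) give
$$z_i(v+\tau r)=\sqrt{2/\pi}\;U\tau\Big(a_i\sum_c\alpha_{ic}\,r_c\,\gamma_c(v)+\widehat O(\tau)\Big).\tag{8}$$

**Stage 2: silencing unusable rows.** Run a pulse with inputs $e_l+\tau r^-$, $l\in\mathcal B$, and coefficients $-1/B$. By (3) and (8), the rows that fire are exactly the awake rows with $a_i=-1$. For them $G_{ij}=-\bar h_j+o(1)$, so every weight in such a row decreases by $\kappa\eta$.

By (2) and (E2), this lowers their pre-activations on all gated inputs by at least $U/3$. The previous values were $\widehat O(U\tau)$, so these rows never fire again.

Next run a pulse with inputs $e_l+\tau r^+$, $l\in\mathcal B$, and coefficients $+1/B$. The remaining awake rows have $a_i=1$. For them, the sum in (8) is at least $m^{-o(1)}$ if $\alpha_{i0}=0$, and at most $-M$ if $\alpha_{i0}=1$. So the rows with $\alpha_{i0}=0$ are silenced in the same way.

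Call a row *live* if $a_i=1$ and $\alpha_{i0}=1$, and let $\alpha_i=(\alpha_{i1},\dots,\alpha_{in})$. Every anchor is live. For a live row and the gate $r^J$, the sum in (8) equals $\frac14(\sum_{c\in J}\alpha_{ic}-|J|+\frac12)$. We have proved the following.

**Lemma C.6.** *After Stage 2, only live rows ever fire on gated inputs. As long as (8) holds, a live row fires on $v+\tau r^J$ if and only if $\alpha_i^J=1$.*

### C.6 Fitting the Probe

**Stage 3.** Choose a power of two $\lambda$ such that $\eta':=\eta\lambda^2/\epsilon\in[\frac1{16},\frac14]\cdot m^{-2}$. Run $O(\log m)$ rounds on the single example $(\lambda e_*,\lambda y^*)$. Let $\Delta=y^*-f(e_*)$.

**Lemma C.7.** *At the end of Stage 3, $0<\Delta\le m^{-20}$. Equation (8) still holds for live rows, and every anchor has $z_i(e_*)\ge1-\widehat O(\nu)$.*

*Proof.* Initially $0\le f(e_*)=\widehat O(m)$ by (6) and Lemma C.6, so $\Delta\in[y^*/2,y^*]$. We show that each round multiplies $\Delta$ by a factor in $[\frac12,1-c]$, for an absolute constant $c>0$.

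Let $h_j=h_j(e_*)$, so that $\|h\|^2\in[m/3,m]$. In a firing row, the gradient of $W_{ij}$ is $-\lambda^2\Delta h_j$. Its absolute value is $\widehat O(m^\zeta/(\eta m))\le\epsilon$. By Lemma C.1, the weight increases by between $\frac12\eta'\Delta h_j$ and $\eta'\Delta h_j$.

The $\Omega(m)$ anchors fire, because their weights only increase in this stage. All firing rows have $a_i=1$. So the update of $W$ raises $f(e_*)$ by at least $\Omega(\Delta)$ and at most $\Delta/4$.

If the first layer is trained, Lemma C.1 shows that the vector $(w_{j*})_j$ moves by at most $\eta'\Delta\|W\|\sqrt m$ in norm. We have $\|W\|\le4+\widehat O(\eta m)=\widehat O(\nu\sqrt m)$. So this update changes $f(e_*)$ by at most
$$\sqrt m\,\|W\|\cdot\eta'\Delta\|W\|\sqrt m=\widehat O(\nu^2)\,\Delta.$$

This proves the contraction, up to negligible errors. The required number of rounds $T_3=O(\log m)$ does not depend on $R$ or $Y$. We choose $Y$, and then $R$, so that the total effect of the negligible errors on $f(e_*)$ is $o(2^{-T_3}m^{-20})$.

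Since $\Delta$ decays geometrically, each row moves by $O(y^*/m)=O(m^\zeta)$ in $\ell_1$ norm over the whole stage. This shifts its pre-activations by $\widehat O(m^\zeta)$, which the error term $\widehat O(U\tau^2)$ of (8) absorbs. The claim about anchors follows from (2) and (6). ∎

### C.7 Putting It All Together

**Stage 4: test and cancellation.** Run one pulse that contains

- the inputs $v+\tau r^J$, for $v\in\mathcal V_0$ and all $J$, with coefficients $-c_{J,v}$;
- the inputs $e_l+\tau r^\emptyset$, for $l\in\mathcal B$, with coefficients $-1/B$.

We have $h_j(v+\tau r)=h^0_j(v)+\widehat O(\tau)$. By Lemmas C.3, C.6 and C.7, every live row $i$ satisfies
$$|G_{ij}+\Phi_j(\alpha_i)+\bar h_j|\le1/50.$$
If column $j$ is not dangerous, then $G_{ij}<-1/5$, and $W_{ij}$ increases by $\kappa\eta$. If $p$ has a solution, then $G_{i^*j^*}>1/5$, and $W_{i^*j^*}$ decreases by $\kappa\eta$.

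At most $\sqrt m$ columns are dangerous, so every live row still fires on the inputs $e_l+\tau r^\emptyset$. Run a second pulse on these inputs with coefficients $+1/B$. It lowers every weight of every live row by $\kappa\eta$.

Up to negligible errors, the two pulses together have the following effect.

- No weight $W_{ij}$ increases, and weights outside the dangerous columns are unchanged.
- If $p$ has a solution, then $W_{i^*j^*}$ decreases by $2\kappa\eta$.
- The weights $w_{j*}$ are unchanged, since neither pulse uses the probe coordinate.

If $p$ has no solution, then no column is dangerous, and $|\Delta|\le2m^{-20}$.

If $p$ has a solution, then each $z_i(e_*)$ falls by at most $\widehat O(\nu)$, so all anchors still fire on $e_*$. The value $z_{i^*}(e_*)$ falls by at least $\kappa\eta$. Only rows with $a_i=1$ contribute to $f(e_*)$, so no other row can offset this decrease. Hence $\Delta\ge\kappa\eta/2\ge1/m$.

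**Stage 5: amplification.** Run one round on the example $(me_*,my^*)$.

If $p$ has no solution, all gradient entries are $\widehat O(m^{-17})$. By Lemma C.1, the parameters move by $\widehat O(m^{-17})$, so $f(e_*)=y^*\pm o(1)$.

If $p$ has a solution, the gradient of $W_{ij}$ in a firing row is $-m^2\Delta h_j(e_*)\le0$. It is below $-\epsilon$ in the $\Omega(m)$ columns with $h_j^0(e_*)\ge1$. By Lemma C.1, each of these weights increases by $\Omega(\eta)$. Every anchor then has $z_i(e_*)=\Omega(\eta m)$, while the rows that are not live remain silent. So
$$f(e_*)=\Omega(\eta m^2)=\Omega(m^{9\zeta}y^*).$$

Take the test point $x=e_*/y^*$. By homogeneity, $f(x)$ is $1\pm o(1)$ in the first case and $\Omega(m^{9\zeta})$ in the second. The dimension, the batch sizes and the number of steps are all $m^{o(1)}$, and the data do not depend on the initialization. This proves Theorem 1.3. ∎

## D Consequences for Satisfiability

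**Proof of Corollary 1.5.** Take a CNF formula with $M\le2^{N^{1/3}}$ clauses. We may assume that $N$ is even and that no clause repeats a variable. First try $2^{0.95N}$ random assignments. If more than $2^{N/10}$ assignments satisfy the formula, this finds one with high probability. So assume that there are at most $2^{N/10}$.

We use the Chebyshev approximation of a clause [NS94]. Let $y_C$ be the number of true literals of clause $C$, which is a linear function of the variables. Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil\sqrt N\ln(8M)\rceil$, and set
$$p=(N-1)^D\Big(\sum_CT_D\Big(\frac{N+1-2y_C}{N-1}\Big)-2M\Big).$$
A satisfied clause contributes a value in $[-1,1]$ to the sum. A violated clause contributes at least $\frac12(1+2/\sqrt N)^D\ge4M$. Thus $p<0$ exactly at the satisfying assignments.

After multilinearization, $p$ has degree $O(N^{5/6})$ and integer coefficients of size $2^{O(N^{5/6}\log N)}$. It is admissible and can be computed in $2^{o(N)}$ time.

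An algorithm as in part 1, applied to the data of Theorem 1.3, now decides satisfiability in time $m^{2-\delta+o(1)}=2^{(1-\delta/2+o(1))N}$. A training run as in part 2 can be simulated within the same time by Theorem 1.1. Either would contradict Hypothesis 1.4. ∎

Finally, we show that SGD searches $m^{1-o(1)}$ candidates. A simulation of SGD on ReLU networks in time $m^{1-\delta}\cdot\mathrm{poly}(\text{data size})$ would therefore decide the satisfiability of polynomial-size circuits in time $2^{(1-\delta)N}\mathrm{poly}(N)$.

**Proposition D.1.** *Let $m=N2^N$ and $m^{-O(1)}\le\eta\le m^{O(1)}$. Consider SGD on $f(x)=\sum_ia_i\sigma(\langle w_i,x\rangle)$ with $w_i^0\sim\mathcal N(0,I)$. Given a NAND circuit with $N$ inputs and polynomial size, one can compute in polynomial time a sequence of batches and a test point $x$ with the following property. With probability $1-o(1)$, the trained network has $f(x)=0$ if the circuit is unsatisfiable, and $f(x)\ge m/4$ otherwise.*

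*Proof.* Let $\mu=m^{-4}$, let $\lambda$ be a small enough inverse power of $m$, and let $Y=m/(\eta\lambda\mu)$. For a basis vector $e$, consider the batch
$$\{(\lambda(\xi+\mu e),\,Y),\ (\lambda\xi,\,-Y)\}.$$
Suppose that $|\langle w_i,\xi\rangle|\ge m^{-2}$ and $|\langle w_i,e\rangle|\le3m$. Then one SGD step adds $a_im\,\mathbf 1[\langle w_i,\xi\rangle>0]\,e$ to $w_i$, up to an error $\lambda^2\mathrm{poly}(m)\le m^{-10}$. Call this instruction "if $\xi$, add $e$".

Use triggers $t_0,\dots,t_N$, a register $u_0$, and one register for each input and each gate. Run the following instructions.

1. If $e_{t_0}$, add $e_{u_0}$. If $-e_{t_0}$, add $e_{u_0}$.
2. For each input $c$: if $e_{t_c}$, add $e_{u_c}$.
3. For each gate $g=\mathrm{NAND}(g',g'')$ in order: if $\frac32e_{u_0}-e_{u_{g'}}-e_{u_{g''}}$, add $e_{u_g}$.
4. If $-e_{u_0}$, add $e_{u_{\mathrm{out}}}$.

With high probability, all trigger weights exceed $2m^{-2}$ in absolute value, and all initial weights are $O(\log m)$. Every register then stays within $O(\log m)$ of a multiple of $m$, and after step 1, $w_{iu_0}=a_im\pm O(\log m)$. So the margin conditions always hold.

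A neuron with $a_i=1$ evaluates the circuit on a uniformly random input. On $x=e_{u_{\mathrm{out}}}-\frac12e_{u_0}$, its pre-activation is $m/2\pm O(\log m)$ if the circuit accepts, and it is negative otherwise. A neuron with $a_i=-1$ is silent on $x$ because of step 4. A fixed satisfying input is missed by all neurons with $a_i=1$ with probability at most $e^{-N/2}$. ∎
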